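\documentclass[11pt,letterpaper,reqno]{amsart}

\usepackage[numbers,sort]{natbib}
\setcitestyle{square}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\Bsrpt}{B_x^{\mathrm{SRPT}}}
\newcommand{\Binf}{B_x^{\infty}}
\newcommand{\Bsep}{B_x^{\mathrm{Sep}}}
\newcommand{\Brec}{B_x^{\mathrm{Rec}}}

\title{A Short Proof of the ISQ Lower Bounds on M/G/k Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The least mean response time that a scheduler can achieve in the M/G/k queue is unknown at moderate load. Wang and Grosof bounded it from below using the Increasing Speed Queue (ISQ), which they analyzed with a new basic adjoint relationship and three families of test functions.

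We give a short, self-contained proof of their MixEx, ISQ and ISQ-Recycling bounds. It covers every $k\ge2$, every job size distribution, every load below $1$, and every nonanticipating policy in steady state. The proof studies the least work that a clairvoyant scheduler could leave unfinished at a given time. This quantity is monotone and subadditive, and the bounds follow from one busy-period calculation, one renewal-reward inequality and one sample-path inequality.

For $k\ge3$, the original ISQ-Recycling bound contains a constant $J_x\le x^2$, which was conjectured to equal $x^2$. We prove the bound with $x^2$ in place of $J_x$, and show by example that the conjectured equality itself fails for large $k$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The order in which a queue serves its jobs has a large effect on the mean response time $\E[T]$. With one server, preemption and known job sizes, the best policy is Shortest Remaining Processing Time (SRPT) (\citet{Schrage1968}). With $k$ servers, SRPT remains optimal in the heavy-traffic limit (\citet{Grosof2018}), but it can be beaten at every fixed load (\citet{GrosofHL2025}), and the optimal policy is unknown. Lower bounds tell us how much room for improvement is left.

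\citet{WG} proved three such bounds for the $M/G/k$ queue. In increasing order of strength, they are the \emph{MixEx}, \emph{ISQ} and \emph{ISQ-Recycling} bounds. The last two come from a simple observation: $j$ jobs can occupy at most $j$ servers. Their proofs, however, take considerable machinery. This leads us to ask:

\begin{quote}
\textit{Can these bounds be derived directly, with textbook tools?}
\end{quote}

We show that they can.

\subsection{Challenges in handling recycled jobs}

Mean response time is an integral, over thresholds $x$, of the mean \emph{relevant work}, which is the work in jobs of remaining size at most $x$. Relevant work has two sources. Small jobs are relevant on arrival, and they form a Poisson stream. Large jobs become relevant, or \emph{recycle}, when they have been served down to size $x$. The policy controls when this happens, and that is the main difficulty.

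\citet{WG} feed both streams into a single-server comparison system, the Increasing Speed Queue (ISQ-$k$). A recycled job changes the speed of this queue, and may find it in any state. They therefore construct a special test function and minimize its jump over all states. For $k=2$, a case analysis shows that the minimum is $x^2$. For $k\ge3$, the minimum remains in their theorem as a constant $J_x\le x^2$.

\subsection{Our contributions}

We never put a recycled job into a variable-speed queue. Instead, we consider the \emph{clairvoyant work} $L(s,t)$: the least work that any schedule could leave at time $t$ from the small jobs arriving in $(s,t]$. It is immediate from this definition that
\[
L(r,t)\le L(0,t)\le L(0,r)+L(r,t)\qquad(0\le r\le t).
\]
The left inequality says that restarting from an empty system can only lower $L$. By renewal-reward, the average of $L$ up to a stopping time is then at most its long-run mean. The right inequality lets us add a separate contribution to the relevant work for each recycled job. That contribution depends only on later arrivals, so its mean is the same whenever the policy chooses to recycle.

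We apply the renewal-reward inequality twice. Stopping at the end of an ISQ-$k$ cycle gives the ISQ bound. Stopping at the end of an ordinary $M/G/1$ busy period then gives the ISQ-Recycling bound.

\subsection{Improvement upon the prior proof}

The proof in \cite{WG} uses two auxiliary queueing systems, a new basic adjoint relationship for unbounded test functions, a stationary second-moment estimate, three families of test functions obtained from differential equations, Palm expectations at recycling times, and the jump minimization. We need none of this apparatus. The functions $u_q$ and $v_q$ that occur in the statement of the theorem arise here by conditioning on the first arrival of a busy period.

One argument covers all $k\ge2$, and it gives the ISQ-Recycling bound with $x^2$ in place of $J_x$. This is the bound that would have followed from the conjecture $J_x=x^2$ \cite[Conjecture~10.7]{WG}. That conjecture turns out to be false for large $k$.

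\subsection{Outline of paper}

The proof occupies Sections~\ref{sec:wine}--\ref{sec:mgk}, and it uses no result of \cite{WG}.
\begin{itemize}
\item Section~\ref{sec:prior}: We review earlier work and the ideas that we borrow.
\item Section~\ref{sec:model}: We define the model and the clairvoyant work.
\item Section~\ref{sec:main}: We state the theorem and outline its proof.
\item Section~\ref{sec:wine}: We reduce response time to relevant work.
\item Section~\ref{sec:clair}: We prove the renewal-reward inequality.
\item Section~\ref{sec:isq}: We compute the length and area of a busy period.
\item Section~\ref{sec:mgk}: We add the recycled jobs and finish the proof.
\item Section~\ref{sec:discussion}: We give an example with $J_x<x^2$.
\end{itemize}

\section{Prior Work}\label{sec:prior}

\subsection{Lower bounds for multiserver scheduling}

The two classical lower bounds compare the $M/G/k$ with an $M/G/\infty$ queue and with a single fast server running SRPT, which was analyzed by \citet{Schrage1966}. \citet{Grosof2019} posed scheduling at medium load as an open problem. The closest work to ours is \citet{WG}, which was preceded by the extended abstract \cite{GW2024}. The bounds, the ISQ-$k$, the recursions for $u_q$ and $v_q$, and the idea of limiting the service rate by the number of arrivals are all theirs. We know of no other proof of their theorem.

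\subsection{Relevant work analysis}

The Work Integral Number Equality (WINE) is due to \citet{Scully2020}. We follow \cite{WG} in applying it to the best available lower bound at each threshold. Sample-path \emph{upper} bounds on relevant work under multiserver SRPT appear in \citet{Leonardi2007} and \citet{Grosof2018}.

In a single-server queue, an extra job of size $x$ raises the later workload by the positive part of $x$ minus the idle time that would otherwise have accrued. This fact underlies the study of queueing externalities (\citet{Haviv1998} and \citet{Jacobovic2022}). Lemma~\ref{lem:path} is a one-sided version of it for $k$ servers and many extra jobs.

\subsection{Busy periods and monotonicity}

Computing the area under a workload process from the jumps of its square is classical (\citet{Brumelle1971}). So is writing mean work as an $M/G/1$ term plus a term for unused capacity (\citet{Boxma1987} and \citet{Scully2020}). Lemma~\ref{lem:busy} carries out this calculation over one busy period. Comparing a queue with a copy started empty at a later time goes back to \citet{Loynes1962}.

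\section{Model}\label{sec:model}

\subsection{Queueing model and notation}

There are $k\ge2$ servers, each of speed $1/k$. Jobs arrive in a Poisson process of rate $\lambda$, with i.i.d.\ sizes distributed as $S>0$, and $\rho=\lambda\E[S]<1$. A job uses at most one server at a time. The policy may preempt, idle and randomize, but it is \emph{nonanticipating}: the arrivals after time $t$, with their sizes, are independent of the history of the system up to $t$. This includes the Markovian policies of \cite{WG}. As there, means are taken in steady state, so we let the system be stationary. We write $T$ for the response time and $N$ for the number of jobs present.

Fix a threshold $x>0$. A job is \emph{relevant} if its remaining size is at most $x$, and $W_x(t)$ is the total remaining size of the relevant jobs at time $t$. A job is \emph{small} if its initial size is at most $x$, and \emph{large} otherwise. A large job \emph{recycles} when its remaining size reaches $x$. Let $r_1\le r_2\le\cdots$ be the recycling times after time $0$. Put
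\[
\lambda_x=\lambda\,\mathbb{P}(S\le x),\qquad S_x=[S\mid S\le x],\qquad S_{\bar x}=\min\{S,x\},
\]
\[
\rho_x=\lambda_x\E[S_x],\qquad \rho_{\bar x}=\lambda\E[S_{\bar x}]=\rho_x+(\lambda-\lambda_x)x<1.
\]
If $\lambda_x=0$, every term with a factor $\lambda_x$ is read as $0$. Let $n(s,t)$ be the number of small jobs arriving in $(s,t]$, and let $A(s,t)$ be their total size.

We use four textbook facts (\citet{Asmussen2003} and \citet{Bremaud1981}).
\begin{itemize}
\item \emph{Little's law.} $\E[N]=\lambda\E[T]$.
\item \emph{Strong Markov property.} The arrivals after a finite stopping time form a copy of the arrival process, independent of the history up to that time.
\item \emph{Compensation formula.} If the small jobs arrive at times $t_i>0$ with sizes $s_i$, and $H\ge0$ is predictable, then $\E\sum_iH(t_i,s_i)=\lambda_x\E\int_0^\infty H(t,S_x)\,dt$, where $S_x$ is independent of $H$.
\item \emph{Renewal-reward.} If a nonnegative process consists of i.i.d.\ cycles of finite positive mean length, then its time average converges almost surely to the mean area of a cycle divided by the mean length.
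\end{itemize}

\subsection{Increasing speed queue}

The ISQ-$k$ of \cite{WG} is a single server that runs at speed $\min\{j,k\}/k$ when its current busy period has had $j$ arrivals. We feed it only small jobs, and we need only one busy period. For $w>0$ and $q\in\{1,\dots,k\}$, the \emph{busy period from $(w,q)$} has speed and work
\begin{equation}\label{eq:isq}
I(t)=\frac{\min\{q+n(0,t),k\}}{k},\qquad Y(t)=w+A(0,t)-\int_0^tI(s)\,ds,
\end{equation}
and it ends when $Y$ first hits $0$. For $q=k$ this is an ordinary $M/G/1$ busy period.

\subsection{Clairvoyant work}

\begin{definition}\label{def:L}
A \emph{schedule} serves each job, between its arrival and its completion, at a time-varying rate in $[0,1/k]$, with the rates summing to at most $1$. The \emph{clairvoyant work} $L(s,t)$ is the minimum, over all schedules for the small jobs arriving in $(s,t]$, of their total remaining size at time $t$.
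\end{definition}

The minimum is taken separately for each $s$, $t$ and sample path. Averaging the rates between consecutive arrivals turns it into a finite linear program, so it is attained and measurable. The actual policy supplies one schedule. Hence the small jobs arriving in $(0,t]$ contribute at least $L(0,t)$ to $W_x(t)$.

\section{Main Results}\label{sec:main}

Following \cite{WG}, set $u_k=v_k=0$, and for $q=k-1,\dots,1$ define
\begin{align}
u_q(w)&=\frac1q\int_0^we^{-k\lambda_x(w-y)/q}\bigl(k-q+k\lambda_x\E[u_{q+1}(S_x+y)]\bigr)\,dy,\label{eq:u}\\
v_q(w)&=\frac1q\int_0^we^{-k\lambda_x(w-y)/q}\bigl(2(k-q)y+k\lambda_x\E[v_{q+1}(S_x+y)]\bigr)\,dy.\label{eq:v}
\end{align}
These functions are nonnegative, and they are bounded on bounded intervals because $S_x\le x$. Put
\[
P_x=\frac{\lambda_x\E[S_x^2]}{2(1-\rho_x)},\qquad
D_x=\frac{\lambda_x\E[v_1(S_x)]}{2+2\lambda_x\E[u_1(S_x)]}.
\]

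\begin{theorem}\label{thm:main}
In a stationary $M/G/k$ queue with $k\ge2$ and $\rho<1$, under any nonanticipating policy,
\begin{equation}\label{eq:main}
\E[T]\ge\frac1\lambda\int_0^\infty\frac{\max\{\Bsrpt,\Binf,\Bsep,\Brec\}}{x^2}\,dx,
\end{equation}
where
\begin{align*}
\Bsrpt&=\frac{\lambda\E[S_{\bar x}^2]}{2(1-\rho_x)},&
\Bsep&=P_x+D_x+\frac{k(\lambda-\lambda_x)x^2}{2},\\
\Binf&=\frac{k\lambda\E[S_{\bar x}^2]}{2},&
\Brec&=P_x+D_x\,\frac{1-\rho_{\bar x}}{1-\rho_x}+\frac{(\lambda-\lambda_x)x^2}{2(1-\rho_x)}.
\end{align*}
If $\E[T]<\infty$, then each of these four quantities is a lower bound on $\E[W_x]$, for every $x>0$.
\end{theorem}

\begin{proof}[Proof deferred to Section~\ref{sec:proof}]
\end{proof}

This contains Theorems~4.1 and~4.2 of \cite{WG}. Keeping the first two, three or four terms of the maximum gives the MixEx, ISQ or ISQ-Recycling bound. For $k\ge3$, their version of $\Brec$ has $J_x$ in place of $x^2$. They define $J_x$ as the minimum of $x^2$ and other terms, so our version implies theirs. For $k=2$, the recursions give
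\[
u_1(w)=\frac{1-e^{-2\lambda_xw}}{2\lambda_x},\qquad
v_1(w)=\frac{w-u_1(w)}{\lambda_x},\qquad
D_x=\frac{\E[S_x]-(1-\widetilde{S_x}(2\lambda_x))/(2\lambda_x)}{3-\widetilde{S_x}(2\lambda_x)},
\]
where $\widetilde{S_x}(z)=\E[e^{-zS_x}]$. Substituting this $D_x$ gives exactly their two-server formulas.

\subsection{Proof outline}

Let $m=\lim_{t\to\infty}\E[L(0,t)]$ and $p=(\lambda-\lambda_x)x/(1-\rho_x)$. We prove three inequalities:
\begin{align*}
m&\ge P_x+D_x&&\text{(Proposition~\ref{prop:m})},\\
\E[W_x]&\ge m+k(\lambda-\lambda_x)x^2/2&&\text{(Proposition~\ref{prop:sep})},\\
\E[W_x]&\ge(1-p)\,m+p\,(P_x+x/2)&&\text{(Proposition~\ref{prop:rec})}.
\end{align*}
Substituting the first into the other two gives $\Bsep$ and $\Brec$. The bound $\Binf$ is immediate, and $\Bsrpt\le\Brec$.

\section{WINE and the Service Time Bound}\label{sec:wine}

We first reduce the theorem to its statement about relevant work.

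\begin{proposition}[WINE, \cite{Scully2020}]\label{prop:wine}
$\lambda\E[T]=\int_0^\infty\E[W_x]\,x^{-2}\,dx$.
\end{proposition}

\begin{proof}
A job of remaining size $s$ contributes $\int_s^\infty s\,x^{-2}\,dx=1$ to $\int_0^\infty W_x\,x^{-2}\,dx$. This integral therefore equals $N$. Take expectations and apply Little's law.
\end{proof}

If $\E[T]=\infty$ there is nothing to prove. From now on we assume $\E[T]<\infty$ and fix $x$, so that $\E[W_x]\le x\E[N]<\infty$. The next lemma is all that we need to know about the recycling times.

\begin{lemma}\label{lem:sum}
Let $g(r,t)\ge0$ be a measurable function of $t-r$ and of the arrivals after $r$, with their times measured from $r$. Then
\[
\lim_{t\to\infty}\E\sum_{j:\,r_j\le t}g(r_j,t)=(\lambda-\lambda_x)\,\E\int_0^\infty g(0,s)\,ds.
\]
\end{lemma}

\begin{proof}
The number of jobs of remaining size above $x$ has a finite, constant mean. It rises by one at each large arrival and falls by one at each recycling. Hence the mean number of recyclings in an interval is $\lambda-\lambda_x$ times its length. Let $\varphi(s)=\E[g(0,s)]$. Each $r_j$ is a stopping time, so the strong Markov property gives
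\[
\E\sum_{j:\,r_j\le t}g(r_j,t)=\E\sum_{j:\,r_j\le t}\varphi(t-r_j)=(\lambda-\lambda_x)\int_0^t\varphi(s)\,ds.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:inf}
$\E[W_x]\ge\Binf$.
\end{lemma}

\begin{proof}
A job that becomes relevant at time $r$ with remaining size $s$ has at least $(s-(t-r)/k)^+$ left at time $t\ge r$. The integral of this expression over $t\ge r$ is $ks^2/2$. Sum over the small arrivals in $(0,t]$ by the compensation formula, and over the recyclings by Lemma~\ref{lem:sum}. Letting $t\to\infty$ gives $\E[W_x]\ge\frac k2\bigl(\lambda_x\E[S_x^2]+(\lambda-\lambda_x)x^2\bigr)=\Binf$.
\end{proof}

\section{Restarting the Clairvoyant Work}\label{sec:clair}

In this section, we record the basic properties of $L$ and deduce the renewal-reward inequality.

\begin{lemma}\label{lem:L}
For $0\le r\le t$, on every sample path,
\begin{gather}
L(r,t)\le L(0,t)\le L(0,r)+L(r,t),\label{eq:sub}\\
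L(r,t)\ge A(r,t)-\int_r^t\frac{\min\{n(r,s),k\}}{k}\,ds\ge A(r,t)-(t-r).\label{eq:speed}
\end{gather}
\end{lemma}

\begin{proof}
A schedule for the jobs arriving in $(0,t]$ restricts to one for the jobs arriving in $(r,t]$. This gives the left side of \eqref{eq:sub}. For the right side, follow a schedule attaining $L(0,r)$ until time $r$, then abandon those jobs and follow a schedule attaining $L(r,t)$. Finally, \eqref{eq:speed} holds because $j$ jobs are served at total rate at most $\min\{j,k\}/k$.
\end{proof}

Since $L(r,t)$ has the same law as $L(0,t-r)$, \eqref{eq:sub} shows that $\E[L(0,t)]$ is nondecreasing in $t$. It is at most $\E[W_x]$, so it has a finite limit
\[
m=\lim_{t\to\infty}\E[L(0,t)].
\]

\begin{lemma}\label{lem:restart}
If $\tau$ is a stopping time of the small-job arrival process and $0<\E[\tau]<\infty$, then
\[
\E\int_0^\tau L(0,t)\,dt\le m\,\E[\tau].
\]
\end{lemma}

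\begin{proof}
Let $\tau_0=0$, and obtain $\tau_{i+1}-\tau_i$ by applying the rule $\tau$ to the arrivals after $\tau_i$. The process that equals $L(\tau_i,t)$ for $t\in[\tau_i,\tau_{i+1})$ consists of i.i.d.\ cycles. By renewal-reward, its time average converges almost surely to $\E[\int_0^\tau L(0,t)\,dt]/\E[\tau]$. By \eqref{eq:sub}, the process is at most $L(0,t)$, so its mean is at most $m$ at every time. Fatou's lemma finishes the proof.
\end{proof}

\section{Increasing Speed Queue}\label{sec:isq}

We will apply Lemma~\ref{lem:restart} to two stopping times. One calculation serves for both.

\begin{lemma}\label{lem:busy}
Let $\tau$ be the length of the busy period \eqref{eq:isq} from $(w,q)$. Then
\[
\E[\tau]=\frac{w+u_q(w)}{1-\rho_x},\qquad
\E\int_0^\tau\bigl(Y(t)-P_x\bigr)\,dt=\frac{w^2+v_q(w)}{2(1-\rho_x)}.
\]
\end{lemma}

\begin{proof}
We first show, by downward induction on $q$, that
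\begin{equation}\label{eq:meaning}
\E\int_0^\tau(1-I)\,dt=u_q(w),\qquad \E\int_0^\tau2(1-I)Y\,dt=v_q(w).
\end{equation}
For $q=k$ all four quantities vanish. For $q<k$, the work is $y=w-qt/k$ until the first arrival or until time $kw/q$, whichever comes first. An arrival moves the queue to $(y+S_x,q+1)$. Conditioning on the first arrival, the two expectations equal
\begin{gather*}
\int_0^{kw/q}e^{-\lambda_xt}\Bigl(1-\frac qk+\lambda_x\E[u_{q+1}(y+S_x)]\Bigr)dt,\\
\int_0^{kw/q}e^{-\lambda_xt}\Bigl(2\Bigl(1-\frac qk\Bigr)y+\lambda_x\E[v_{q+1}(y+S_x)]\Bigr)dt.
\end{gather*}
Changing variables from $t$ to $y$ gives \eqref{eq:u} and \eqref{eq:v}.

Next, write $(t_i,s_i)$ for the times and sizes of the small arrivals. For any finite $\theta\le\tau$,
\[
Y(\theta)=w+\sum_{t_i\le\theta}s_i-\int_0^\theta I\,dt,\qquad
Y(\theta)^2=w^2+\sum_{t_i\le\theta}\bigl(2Y(t_i-)s_i+s_i^2\bigr)-\int_0^\theta2IY\,dt.
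\]
Take $\theta=\min\{\tau,b\}$ for a constant $b$. All terms are integrable, since $s_i\le x$. The compensation formula gives
\begin{align*}
\E[Y(\theta)]+(1-\rho_x)\E[\theta]&=w+\E\int_0^\theta(1-I)\,dt,\\
\E[Y(\theta)^2]+2(1-\rho_x)\E\int_0^\theta Y\,dt&=w^2+\lambda_x\E[S_x^2]\,\E[\theta]+\E\int_0^\theta2(1-I)Y\,dt.
\end{align*}
Drop the nonnegative first term of each line and let $b\to\infty$. By \eqref{eq:meaning}, this shows that $\E[\tau]$ and $\E\int_0^\tau Y\,dt$ are finite. The same calculation is therefore valid with $\theta=\tau$. Since $Y(\tau)=0$ and $\lambda_x\E[S_x^2]=2(1-\rho_x)P_x$, it yields the two stated formulas.
\end{proof}

Our first stopping time is the end of one cycle of the ISQ-$k$.

\begin{proposition}\label{prop:m}
$m\ge P_x+D_x$.
\end{proposition}

\begin{proof}
If $\lambda_x=0$, both sides are $0$. Otherwise, start the ISQ-$k$ empty, and let $\tau$ be the end of its first busy period. Up to time $\tau$, its work is $Y(t)=A(0,t)-\frac1k\int_0^t\min\{n(0,s),k\}\,ds$, which is at most $L(0,t)$ by \eqref{eq:speed}. The interval $[0,\tau]$ consists of an idle period of mean $1/\lambda_x$ and a busy period from $(S_x,1)$. By Lemma~\ref{lem:busy},
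\begin{align*}
\E[\tau]&=\frac1{\lambda_x}+\frac{\E[S_x]+\E[u_1(S_x)]}{1-\rho_x}=\frac{1+\lambda_x\E[u_1(S_x)]}{\lambda_x(1-\rho_x)},\\
\E\int_0^\tau(Y-P_x)\,dt&=-\frac{P_x}{\lambda_x}+\frac{\E[S_x^2]+\E[v_1(S_x)]}{2(1-\rho_x)}=\frac{\E[v_1(S_x)]}{2(1-\rho_x)}=D_x\E[\tau].
\end{align*}
Hence $(P_x+D_x)\E[\tau]=\E\int_0^\tau Y\,dt\le m\,\E[\tau]$, by Lemma~\ref{lem:restart}.
\end{proof}

\section{Bounding Mean Relevant Work in the $M/G/k$}\label{sec:mgk}

We now add the recycled jobs, in two ways. The first uses the fact that each job is served at rate at most $1/k$.

\begin{proposition}\label{prop:sep}
$\E[W_x]\ge m+k(\lambda-\lambda_x)x^2/2$.
\end{proposition}

\begin{proof}
Counting small and recycled jobs separately,
\[
W_x(t)\ge L(0,t)+\sum_{j:\,r_j\le t}\Bigl(x-\frac{t-r_j}{k}\Bigr)^+.
\]
Take expectations, let $t\to\infty$, and apply Lemma~\ref{lem:sum}.
\end{proof}

The second uses the fact that all jobs together are served at rate at most $1$. The small jobs arriving in $(r,t]$ can absorb at most $A(r,t)-L(r,t)$ of the capacity $t-r$ of that interval. Subtracting the leftover capacity from $x$ gives
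\[
G(r,t)=x+A(r,t)-(t-r)-L(r,t).
\]
By \eqref{eq:speed}, $G(r,t)\le x$. The next lemma is the key step of the proof.

\begin{lemma}\label{lem:path}
On every sample path and for every $t\ge0$,
\[
W_x(t)\ge L(0,t)+\sum_{j:\,r_j\le t}G(r_j,t)^+.
\]
\end{lemma}

\begin{proof}
Let $c$ be the number of positive terms in the sum. If $c=0$, the claim is $W_x(t)\ge L(0,t)$, which we know. Otherwise, let $r$ be the earliest of the $c$ corresponding recycling times. Consider these $c$ recycled jobs together with the small jobs arriving in $(0,t]$. At time $r$, the small jobs that have already arrived hold at least $L(0,r)$ work. The later small jobs bring $A(r,t)$, and the recycled jobs bring $x$ each, at time $r$ or later. At most $t-r$ work is served during $(r,t]$. Therefore
\begin{align*}
W_x(t)&\ge L(0,r)+A(r,t)+cx-(t-r)\\
&=L(0,r)+L(r,t)+G(r,t)+(c-1)x.
\end{align*}
Now $L(0,r)+L(r,t)\ge L(0,t)$ by \eqref{eq:sub}, and each of the other $c-1$ positive terms is at most $x$.
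\end{proof}

Our second stopping time is the end of an $M/G/1$ busy period started by work $x$.

\begin{proposition}\label{prop:rec}
Let $p=(\lambda-\lambda_x)x/(1-\rho_x)$. Then $\E[W_x]\ge(1-p)\,m+p\,(P_x+x/2)$.
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:path} and~\ref{lem:sum},
\[
\E[W_x]\ge m+(\lambda-\lambda_x)\,\E\int_0^\infty G(0,t)^+\,dt.
\]
Let $\tau$ be the length of the busy period from $(x,k)$. Its work is $Y(t)=x+A(0,t)-t$, so $G(0,t)=Y(t)-L(0,t)$. Since $u_k=v_k=0$, Lemma~\ref{lem:busy} gives $\E[\tau]=x/(1-\rho_x)$ and $\E\int_0^\tau Y\,dt=(P_x+x/2)\E[\tau]$. By Lemma~\ref{lem:restart},
\[
\E\int_0^\infty G(0,t)^+\,dt\ge\E\int_0^\tau\bigl(Y(t)-L(0,t)\bigr)\,dt\ge\Bigl(P_x+\frac x2-m\Bigr)\frac{x}{1-\rho_x}.
\]
Combining the two displays gives $\E[W_x]\ge m+p\,(P_x+x/2-m)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
We may assume $\E[T]<\infty$. Fix $x>0$. Lemma~\ref{lem:inf} gives $\E[W_x]\ge\Binf$. Propositions~\ref{prop:m} and~\ref{prop:sep} give $\E[W_x]\ge\Bsep$. Since $1-p=(1-\rho_{\bar x})/(1-\rho_x)>0$, Propositions~\ref{prop:m} and~\ref{prop:rec} give
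\[
\E[W_x]\ge P_x+(1-p)D_x+\frac{px}{2}=\Brec.
\]
Since $D_x\ge0$, we also have $\Brec\ge P_x+px/2=\Bsrpt$. Inserting the largest of the four bounds into Proposition~\ref{prop:wine} proves \eqref{eq:main}.
\end{proof}

\section{Discussion on the Constant $J_x$}\label{sec:discussion}

This section is not needed for Theorem~\ref{thm:main}. It shows that $\Brec$ cannot in general be obtained by evaluating $J_x$. \citet{WG} define
\[
J_x=\min\Bigl\{x^2,\ \min_{i\in\{0,1/k,\dots,(k-1)/k\}}\ \inf_{w\in[0,kix]}\bigl(h_{k,x}(w+x,i+1/k)-h_{k,x}(w,i)\bigr)\Bigr\}.
\]
Their test function $h_{k,x}$ \cite[Definition~10.5]{WG} satisfies $h_{k,x}(0,i)=0$ and, in our notation,
\[
h_{k,x}\Bigl(w,\frac{k-1}{k}\Bigr)=w^2+\frac{2}{k-1}\int_0^we^{-k\lambda_x(w-y)/(k-1)}\,(y-D_x)\,dy.
\]

\begin{proposition}\label{prop:J}
Let $S$ be uniform on $[1,2]$, and fix $\lambda\in(0,2/3)$ and $x>1$. Then $J_x<x^2$ for all sufficiently large $k$.
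\end{proposition}

\begin{proof}
Taking $w=0$ and $i=(k-2)/k$ shows that $J_x<x^2$ whenever $D_x\ge x$. It thus suffices to show that $D_x\to\infty$ as $k\to\infty$. Consider the busy period from $(w,1)$ with $w\ge1$, and let $Z(t)=1+n(0,t)$. All sizes are at least $1$, so $Y(t)\ge Z(t)-tZ(t)/k\ge Z(t)/2$ for $t\le k/2$. In particular, the busy period lasts beyond $k/2$. By \eqref{eq:meaning},
\[
v_1(w)\ge\int_0^{k/2}\E\Bigl[Z(t)-\frac{Z(t)^2}{k}\Bigr]dt=\Bigl(\frac{\lambda_x}{8}-\frac{\lambda_x^2}{24}\Bigr)k^2+O(k).
\]
The coefficient of $k^2$ is positive. The speed is $1$ after $k-1$ arrivals, so \eqref{eq:meaning} also gives $u_1(w)\le(k-1)/\lambda_x$. Hence $D_x\ge\lambda_x\E[v_1(S_x)]/(2k)\to\infty$.
\end{proof}

For $1<x<2$ and large $k$ in this example, $\Brec$ strictly exceeds its counterpart in \cite{WG}. We do not claim that the integral \eqref{eq:main} strictly improves, because $\Bsep\ge\Brec$ whenever $D_x\ge x/2$.

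\section{Conclusion}

We have derived the MixEx, ISQ and ISQ-Recycling bounds from the monotonicity and subadditivity of the clairvoyant work, together with one busy-period calculation. The argument is the same for every number of servers, and it removes the constant $J_x$.

The variable speed of the ISQ-$k$ matters only in the inequality $m\ge P_x+D_x$. Any better lower bound on $m$, which does not depend on the policy, can be substituted directly into Propositions~\ref{prop:sep} and~\ref{prop:rec}. Computing $m$ is a natural next step.

\end{document}
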